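\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf On the Competitive Ratio of Event-Triggered Extremum Seeking for Time-Varying Strongly Convex Costs: A Hybrid Systems Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close an event-triggered extremum-seeking controller can come to the best update schedule chosen in hindsight. The plant is a static map with $n$ inputs. Its cost varies at a bounded rate, is smooth and strongly convex with known bounds of ratio $\kappa$, and has its minimizer in a known box. Each change of one actuator's set point counts as one update. We design a hybrid controller with one trigger per actuator. For a suitably tuned dither and filter, its accumulated suboptimality plus the price of its updates is at most twice the suboptimality of any schedule plus $O(\kappa\ln(\kappa M))$ times the price of that schedule's updates. This holds up to a start-up constant and a tolerance per unit time, which is set by the number $M$ of grid levels per actuator. The factor depends neither on $n$ nor on the motion of the optimizer. For large $\kappa$, $n\geq\kappa$ and $M\geq\kappa^2$, we prove that it is optimal up to a constant, even among randomized controllers that are given the current cost function. In the same regime, the optimal competitive ratio of deterministic controllers that probe the cost locally is $\Theta(\kappa\ln M)$.
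\end{abstract}

\section{INTRODUCTION}
Extremum seeking (ES) drives a plant toward its best operating point using measurements of the cost and a small dither \cite{krstic2000,durr2013}. It is most useful when that point drifts, since the search must then go on indefinitely. Event-triggered control addresses the expense of such permanent feedback by acting only when an action is needed \cite{heemels2012}, possibly with a separate trigger at each node \cite{mazo2011}.

The two ideas were combined in \cite{rodrigues2025}, and Newton-based, discrete-time, co-designed and small-gain variants have followed \cite{newton2026,discrete2026,codesign2026,smallgain2026}. Abdelgalil and Poveda \cite{source} proposed a different architecture. They hold the set point constant between events, add the dither after the hold, and filter the demodulated output before it reaches the trigger. For a fixed strongly convex cost, they obtain semi-global practical stability and a dwell time.

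These results show that ES remains stable under event triggering. They do not show that it acts \emph{only when needed}, and the survey \cite{oliveira2026} singles out the amount of communication and actuation that ES must spend as a central question. The architecture of \cite{source} makes this question precise. Exploration is local and requires no transmissions, so all that the controller sends to the plant is a piecewise constant set point. This signal can be compared with every other piecewise constant signal, including the one that a planner who knew all future costs would choose.

In this paper, we carry out that comparison for static plants with time-varying, smooth, strongly convex costs whose minimizers lie in a known box. Let $\kappa$ bound the condition number, and let the tolerance correspond to $M$ levels per actuator. Updates are counted actuator by actuator. A planner who needs to move only a few of the $n$ actuators therefore pays only for those, although the cost couples all of them. Our contributions are the following.
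\begin{enumerate}
\item We design a hybrid ES controller whose loss plus update bill is at most $1/(1-\sigma)$ times the loss of any schedule plus $O(\sigma^{-1}\kappa\ln(\kappa M/\sigma))$ times that schedule's update bill, up to the tolerance and a start-up term. Here $\sigma\in(0,1/2]$ is arbitrary. The dither and the filter must be fast relative to the variation of the cost, but the two factors depend neither on that variation nor on $n$ (Theorem~\ref{thm:es}). A dead zone gives a bound on the number of updates with no term that grows with time (Theorem~\ref{thm:dead}).
\item For fixed $\sigma$, large $\kappa$, $n\geq\kappa$ and $M\geq\kappa^2$, we show that the order $\kappa\ln M$ cannot be improved, even by a centralized, randomized controller that knows the current cost exactly. For deterministic controllers that probe locally, accepting a larger factor on the loss does not help either (Theorem~\ref{thm:lower}).
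\end{enumerate}

Event triggers are classically compared with periodic sampling under a stochastic model \cite{astrom2002}. The comparison with a clairvoyant schedule is closest to the online tracking problem of Yi and Zhang \cite{yi2009}, where the signal to be tracked is observed directly and each message carries the whole vector. Online convex optimization provides regret bounds when any change of the decision vector has a fixed price \cite{sherman2021,mhaisen2026}, and competitive ratios when the price is a norm or a squared norm of the move \cite{argue2020,senapati2023}. Those results do not charge both the controller and the comparator per coordinate. Our flow is a continuous-time form of the fixed-share algorithm \cite{herbster1998}, applied to quadratic lower bounds of the cost as in \cite{hazan2007,baby2022}. The new elements are the trigger, the Lyapunov function that counts its events, and the matching lower bounds. The latter combine a subspace of Kashin \cite{kashin1977} with the resisting-oracle method \cite{nemirovski1983}. A related lower bound for queries of the whole vector appears in \cite{guille2022}.

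Section II states the problem. Section III analyzes the target system, which uses gradients, and Section IV implements it with cost measurements. Section V proves the lower bounds, and Section VI concludes.

\section{Preliminaries}
\subsection{Notation and Hybrid Dynamical Systems}
We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$. A hybrid dynamical system (HDS) evolves by a differential equation on its flow set and by jumps on its jump set. Solutions are understood as in \cite{goebel2012}. Our solutions have finitely many jumps in bounded time, so we regard them as right-continuous functions of $t$.

\subsection{Costs and Schedules}
Fix $n\geq1$, $0<\mu\leq L$, $R>0$ and $\Gamma>0$. Let $\kappa=L/\mu$ and $U=[-R,R]^n$. The cost at time $t$ is $\phi_t:\mathbb{R}^n\to\mathbb{R}$.

\begin{asmp}\label{asmp:cost}
Each $\phi_t$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, has its minimizer in $U$, and satisfies $|\phi_t|\leq\Gamma$ on $U$. The cost is right-continuous in $t$ and has finitely many jump times in each bounded interval. Between jump times it is continuous in $(t,u)$, and $\phi_t(u)$ and $\nabla\phi_t(u)$ are $\Gamma$-Lipschitz in $t$ for $u\in U$. \QEDB
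\end{asmp}

Let $Z_T$ be the number of jump times of the cost in $(0,T]$, and let $\Delta_t(u)=\phi_t(u)-\min\phi_t$. We use the standard inequality
\begin{equation}\label{eq:gradgap}
\|\nabla\phi_t(u)\|^2\leq 2L\Delta_t(u).
\end{equation}

A \emph{schedule} is a right-continuous, piecewise constant map $w:\mathbb{R}_{\geq0}\to U$ with finitely many changes in bounded time. An \emph{update} is a change of one coordinate. We denote by $N_T(w)$ the number of updates in $(0,T]$, and define the \emph{loss}
\[
\mathcal{E}_T(w)=\int_0^T\Delta_t(w(t))\,\mathrm{d}t .
\]

\subsection{Competitive Controllers}
Fix a price $c>0$ per update and an integer $M\geq3$. The resolution $h$ and the tolerance $\delta$ are
\[
h=\frac{2R}{M-1},\qquad \delta=3n\mu h^2 .
\]

\begin{definition}\label{def:comp}
A controller that produces a schedule $\hat u$ is \emph{$(A,B)$-competitive} if there is a constant $K$ such that
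\begin{align}
\mathcal{E}_T(\hat u)+cN_T(\hat u)\leq{}& A\,\mathcal{E}_T(w)+B\,cN_T(w)\nonumber\\
&+\delta T+\tfrac{c}{2}Z_T+K \label{eq:comp}
\end{align}
for every cost satisfying Assumption~\ref{asmp:cost}, every schedule $w$, and every $T\geq0$. For a randomized controller, the left side is replaced by its expectation. The \emph{competitive ratio} is the infimum of those $B$ for which the controller is $(B,B)$-competitive. \QEDB
\end{definition}

The schedule $w$ may depend on the entire future of the cost. The term $Z_T$ allows for the transient of a filter after a discontinuity, and vanishes for costs that vary continuously.

\section{Event-Triggered Hybrid Target System}
We first describe the controller as a system driven by a signal $y(t)\in\mathbb{R}^n$. The \emph{target system} is obtained by setting $y=\nabla\phi_t(\hat u)$. Fix $\sigma\in(0,1/2]$ and define
\begin{gather*}
\theta=\sqrt{\frac{\sigma}{50\kappa}},\quad k=\frac{\theta^2}{c},\quad \beta=\frac{\mu h^4}{4R^2},\quad G=\frac{2LR}{\sigma},\\
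\Lambda=\ln\frac{2\kappa M^5}{\sigma},\qquad B^\star=\frac{2\Lambda}{\theta^2}=\frac{100\,\kappa\Lambda}{\sigma}.
\end{gather*}

Let $X=\{-R,-R+h,\dots,R\}$. For each actuator $i$, the controller stores the held value $\hat u_i$ and a probability vector $p_i$ on $X$. We write $\E_i$ for the average over $x\in X$ with weights $p_i$. Let $g_i$ be $y_i$ saturated to $[-G,G]$, and set
\begin{gather*}
\ell_i(x)=g_i(x-\hat u_i)+\tfrac{\mu}{2}(x-\hat u_i)^2,\\
m_i=\E_i(x-\hat u_i),\qquad q_i=\E_i(x-\hat u_i)^2+h^2 .
\end{gather*}
Let $\chi:\mathbb{R}^n\to[0,1]$ be a Lipschitz function, called the \emph{gate}. During flows, $\hat u$ is constant and
\begin{align}
\dot p_i(x)=k\chi(y)\Big[&p_i(x)\big(\E_i\ell_i-\ell_i(x)\big)\nonumber\\
&+\beta\big(M^{-1}-p_i(x)\big)\Big].\label{eq:flow}
\end{align}
The flow and jump sets are
\begin{subequations}\label{eq:sets}
\begin{align}
\mathcal{C}&=\{m_i^2\leq\theta^2q_i\ \text{ for all } i\},\\
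\mathcal{D}&=\{m_i^2\geq\theta^2q_i\ \text{ for some } i\}.
\end{align}
\end{subequations}
A jump selects one index $i$ with $m_i^2\geq\theta^2q_i$ and sets
\begin{equation}\label{eq:jump}
\hat u_i^+=\hat u_i+m_i=\E_i x ,
\end{equation}
leaving all other states unchanged. We call this HDS $\mathcal{H}$, and start it from $\hat u=0$ with every $p_i$ uniform.

The weights $p_i$ express where actuator $i$ should be. The actuator is updated when their mean has moved away from the held value by a fixed fraction of their spread. Each threshold thus adapts to the uncertainty about its own coordinate.

\begin{theorem}\label{thm:target}
Let Assumption~\ref{asmp:cost} hold, let $y$ be measurable and locally bounded, and put $e=y-\nabla\phi_t(\hat u)$. Every maximal solution of $\mathcal{H}$ has the following properties.
\begin{enumerate}[(a)]
\item \textsl{Completeness and dwell time:} It is defined for all $t\geq0$. Two updates of the same actuator are separated by at least $\theta h/(kR(\Omega+\beta))$, where $\Omega=2RG+2\mu R^2$.
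\item \textsl{Comparison:} For every schedule $w$ and every $T\geq0$,
\begin{align}
&\int_0^T\!\chi(y)\Big[(1-\sigma)\Delta_t(\hat u)-\Delta_t(w)-\tfrac{\delta}{3}-3R\sqrt n\,\|e\|\Big]\mathrm{d}t\nonumber\\
&\qquad+cN_T(\hat u)\leq\tfrac12B^\star c\,\big(N_T(w)+n\big).\label{eq:master}
\end{align}
\QEDB
\end{enumerate}
\end{theorem}

The main step is an inequality for a single actuator, which holds whatever the signal $g_i$ is.

\begin{lemma}\label{lem:scalar}
For every solution defined on $[0,T]$, every schedule $w$ and every $i$,
\begin{align*}
\theta^2N_T(\hat u_i)\leq{}&\Lambda\big(N_T(w_i)+1\big)\\
&+k\int_0^T\!\chi(y)\Big[\ell_i(w_i)+\frac{\sigma g_i^2}{4L}+\mu h^2\Big]\mathrm{d}t .
\end{align*}
\QEDB
\end{lemma}

\begin{proof}
We drop the index $i$. A prime denotes the derivative along the bracketed vector field in \eqref{eq:flow}, so that $\mathrm{d}/\mathrm{d}t=k\chi\,(\cdot)'$.

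\emph{Step 1: a lower bound on the weights.} The flow preserves $\sum_xp(x)=1$, and \eqref{eq:jump} keeps $\hat u$ in $[-R,R]$. The oscillation of $\ell$ on $X$ is at most $\Omega$, so $p(x)'\geq-(\Omega+\beta)p(x)+\beta/M$. Since $\Omega/\beta=(\kappa/\sigma+\frac12)(M-1)^4$ and $\kappa/\sigma\geq2$, we have at all times
\begin{equation}\label{eq:floor}
p(x)\geq\frac{\beta}{M(\Omega+\beta)}\geq \exp(-\Lambda).
\end{equation}

\emph{Step 2: the Lyapunov function.} Let $\pi$ be the probability vector with mean $w$ that is supported on two adjacent grid points. Its variance is at most $h^2/4$. Define
\begin{gather*}
\Phi=-\sum_{x\in X}\pi(x)\ln p(x),\qquad r=\frac{m}{\sqrt q},\\
W=\Phi+\theta|r|+\tfrac52\theta^2\ln\frac{q}{h^2}\geq0 .
\end{gather*}
Initially $r=0$ and $q\leq M^2h^2$, so $W\leq(1+5\theta^2)\ln M\leq\Lambda$. By \eqref{eq:floor}, $0\leq\Phi\leq\Lambda$, so an update of $w$ increases $W$ by at most $\Lambda$. At an update of $\hat u$, the term $\Phi$ is unchanged, $q$ becomes $q-m^2$, and $|r|$ falls from at least $\theta$ to zero. Hence $W$ decreases by at least $\theta^2$.

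\emph{Step 3: flows.} Put $z=x-\hat u$ and
\[
P=\frac{g^2}{\mu},\qquad Q=\mu q,\qquad Y=\frac{\mu\operatorname{Var}(z^2)}{q},
\]
where moments are taken under $p$. For $f:X\to\mathbb{R}$ with uniform average $\bar f$,
\begin{equation}\label{eq:moment}
(\E f)'=-\operatorname{Cov}(f,\ell)+\beta(\bar f-\E f).
\end{equation}
For $f=z$, the last term has modulus at most $\beta R\leq\frac14Q\sqrt q$, because $h\leq R$ and $q\geq h^2$. For $f=z^2$, its modulus is at most $4\beta R^2\leq Qq$. The Cauchy--Schwarz inequality and $\operatorname{Var}(z)\leq q$ therefore give
\begin{align*}
\frac{|m'|}{\sqrt q}&\leq\sqrt{PQ}+\tfrac12\sqrt{QY}+\tfrac14Q,\\
\Big|\frac{q'}{q}+\frac Y2\Big|&\leq\sqrt{PY}+Q .
\end{align*}
During flows $|r|\leq\theta$, so
\[
|r'|\leq\sqrt{PQ}+\tfrac12\sqrt{QY}+\tfrac14Q+\tfrac\theta2\big(\sqrt{PY}+\tfrac12Y+Q\big).
\]
Next, $\Phi'\leq\sum_x\pi(x)\ell(x)-\E\ell+\beta$. The sum is at most $\ell(w)+\mu h^2/8$, we have $\beta\leq\mu h^2/4$, and
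\[
\E\ell=gm+\tfrac\mu2(q-h^2)\geq-\theta\sqrt{PQ}+\tfrac12Q-\tfrac12\mu h^2 .
\]
Adding the three terms of $W$, we obtain almost everywhere
\begin{align*}
W'\leq{}&\ell(w)+\mu h^2+2\theta\sqrt{PQ}+\tfrac\theta2\sqrt{QY}+3\theta^2\sqrt{PY}\\
&-\theta^2Y+\big(3\theta^2+\tfrac\theta4-\tfrac12\big)Q .
\end{align*}
We now use
\begin{gather*}
2\theta\sqrt{PQ}\leq8\theta^2P+\tfrac18Q,\qquad \tfrac\theta2\sqrt{QY}\leq\tfrac18Q+\tfrac12\theta^2Y,\\
3\sqrt{PY}\leq\tfrac92P+\tfrac12Y .
\end{gather*}
The terms in $Y$ cancel. The coefficient of $Q$ becomes $3\theta^2+\theta/4-1/4$, which is negative since $\theta\leq1/10$. Thus
\[
W'\leq\ell(w)+\mu h^2+\tfrac{25}{2}\theta^2P=\ell(w)+\mu h^2+\frac{\sigma g^2}{4L}.
\]
Integrating, adding the jumps from Step 2, and using $W(T)\geq0$ proves the lemma.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:target}:}
(a) By \eqref{eq:moment}, $|\dot m_i|\leq kR(\Omega+\beta)$. An update of actuator $i$ resets $m_i$ to zero, updates of other actuators do not affect $m_i$, and the next update of $i$ requires $|m_i|\geq\theta h$. This gives the dwell time. The state is bounded and can flow whenever it is outside $\mathcal{D}$, so maximal solutions exist for all $t\geq0$.

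(b) Write $\nabla=\nabla\phi_t(\hat u)$, and let $g^\circ$ be its componentwise saturation to $[-G,G]$. Then $\|g-g^\circ\|\leq\|e\|$. Since $(|s|-G)_+\leq s^2/(4G)$,
\[
\|g-\nabla\|_1\leq\sqrt n\,\|e\|+\frac{\|\nabla\|^2}{4G}.
\]
Strong convexity and \eqref{eq:gradgap} now give
\begin{align*}
\sum_i\ell_i(w_i)&\leq\Delta_t(w)-\Delta_t(\hat u)+2R\|g-\nabla\|_1\\
&\leq\Delta_t(w)-\big(1-\tfrac\sigma2\big)\Delta_t(\hat u)+2R\sqrt n\,\|e\| .
\end{align*}
Also $\|g\|^2\leq\|g^\circ\|^2+2G\sqrt n\,\|e\|$, so
\[
\frac{\sigma\|g\|^2}{4L}\leq\frac\sigma2\Delta_t(\hat u)+R\sqrt n\,\|e\| .
\]
Sum Lemma~\ref{lem:scalar} over $i$, insert these two bounds, and divide by $k=\theta^2/c$. \hfill$\blacksquare$

\section{Event-Triggered Extremum Seeking}
We now generate $y$ from measurements of the cost, with the architecture of \cite{source}. Let $v:\mathbb{R}\to\mathbb{R}^n$ be continuous and periodic, such that $v$ has mean zero and $vv^\top$ has mean $I$. The plant input is $\hat u+av(\tau)$, and
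\begin{equation}\label{eq:filter}
\dot y=b\Big(\frac1a\phi_t\big(\hat u+av(\tau)\big)v(\tau)-y\Big),\qquad\dot\tau=\omega,
\end{equation}
with $y(0)=0$ and $a,b,\omega>0$. The states $y$ and $\tau$ do not jump. We denote the HDS given by \eqref{eq:flow}--\eqref{eq:jump} and \eqref{eq:filter} by $\mathcal{H}_{a,b,\omega}$. Its flow and jump sets are closed, and its jump map is locally bounded with a closed graph. For a cost without jumps, it is therefore well posed once $t$ is included in the state \cite[Thm.~6.30]{goebel2012}. Since $y$ is bounded, Theorem~\ref{thm:target} applies to its solutions.

The tuning enters our results only through
\[
\zeta=a+\frac1b+\frac{b}{a\omega}.
\]
After fixing a large $b$, one can make $\zeta$ small by the standard-averaging tuning (small $a$, then large $\omega$) or by the Lie-bracket tuning ($a=\varepsilon$, $\omega=\varepsilon^{-2}$). The suboptimality of the dithered input differs from $\Delta_t(\hat u)$ by $O(a)$.

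Closeness of solutions on compact time intervals would not control the number of updates over an unbounded horizon. We use the following estimate instead.

\begin{lemma}\label{lem:filter}
Under Assumption~\ref{asmp:cost}, there is a constant $C$, depending only on $n,L,R,\Gamma$ and $v$, with the following property. If $\zeta\leq1$, then along every solution $\|e(t)\|\leq C\zeta+e_1(t)$, where $e_1\geq0$ and
\[
\int_0^Te_1\,\mathrm{d}t\leq C\zeta\big(1+N_T(\hat u)+Z_T\big)\quad\text{for all }T\geq0.
\]
\QEDB
\end{lemma}

\begin{proof}
The value of $C$ may change from line to line. Let $f(t)=\phi_t(\hat u)$ and $F(t)=\nabla\phi_t(\hat u)$. Both are bounded by $C$, and both are $\Gamma$-Lipschitz between updates and jumps of the cost. By smoothness,
\[
a^{-1}\phi_t(\hat u+av)v=a^{-1}fv+vv^\top F+\varrho,\qquad\|\varrho\|\leq Ca .
\]
The functions $V_1(\tau)=\int_0^\tau v$ and $V_2(\tau)=\int_0^\tau(vv^\top-I)$ are bounded. Put
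\[
\psi=\frac b\omega\big(a^{-1}fV_1+V_2F\big),\qquad\eta=e-\psi ,
\]
so that $\|\psi\|\leq C\zeta$. Between updates and jumps of the cost,
\[
\dot\eta+b\eta=-b\psi+b\varrho-\dot F-\frac b\omega\big(a^{-1}\dot fV_1+V_2\dot F\big),
\]
and the right side has norm at most $Cb\zeta$. The initial value of $\eta$ and each of its jumps have norm at most $C$. Variation of constants gives the bound on $e$ with $e_1(t)=C\sum_{s\leq t}\exp(-b(t-s))$, where $s$ ranges over $0$, the update times and the jump times of the cost. Each term has integral at most $C/b\leq C\zeta$.
\end{proof}

\subsection{Event-Triggered ES with Priced Updates}
The next theorem is our first main result.

\begin{theorem}\label{thm:es}
Let $\chi\equiv1$. There exists $\zeta^*>0$, depending only on $n,\mu,L,R,\Gamma,M,c,\sigma$ and $v$, such that the following holds for all $\zeta\leq\zeta^*$, every cost satisfying Assumption~\ref{asmp:cost}, and every maximal solution of $\mathcal{H}_{a,b,\omega}$.
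\begin{enumerate}[(a)]
\item \textsl{Completeness and absence of Zeno behavior:} The solution is defined for all $t\geq0$. Each actuator has the dwell time of Theorem~\ref{thm:target}, which does not depend on $a,b,\omega$ or on the cost.
\item \textsl{Competitiveness:} Inequality \eqref{eq:comp} holds for every schedule $w$ and every $T\geq0$, with
\[
A=\frac{1}{1-\sigma},\qquad B=B^\star=\frac{100\,\kappa}{\sigma}\ln\frac{2\kappa M^5}{\sigma},
\]
and $K=c(B^\star n+\frac12)$. \QEDB
\end{enumerate}
\end{theorem}

\begin{proof}
Item (a) follows from Theorem~\ref{thm:target}(a). For (b), let $\epsilon=3R\sqrt n\,C\zeta$, and take $\zeta^*\leq1$ so small that $\epsilon\leq\min\{\sigma c/2,\delta/6\}$. By \eqref{eq:master} and Lemma~\ref{lem:filter},
\begin{align*}
(1-\sigma)&\mathcal{E}_T(\hat u)+(c-\epsilon)N_T(\hat u)\leq\mathcal{E}_T(w)+\tfrac12\delta T\\
&+\tfrac12B^\star c\big(N_T(w)+n\big)+\tfrac c4(1+Z_T).
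\end{align*}
Since $c-\epsilon\geq(1-\sigma)c$, dividing by $1-\sigma\geq\frac12$ gives the claim.
\end{proof}

\begin{rem}
Suppose that the optimizer moves continuously and that its $i$th coordinate has total variation $V_i$ on $[0,T]$. Sampling that coordinate whenever it has moved by $\rho_i$ gives a schedule with loss at most $\frac L2T\sum_i\rho_i^2$ and at most $\sum_iV_i/\rho_i$ updates. Theorem~\ref{thm:es} competes with all choices of the $\rho_i$ at once, without knowing the $V_i$. By contrast, a fixed threshold of order $h$ needs order $M$ updates to follow a single step across the range of an actuator, where a planner needs one. \QEDB
\end{rem}

\subsection{Event-Triggered ES with a Dead Zone}
When the specification is a tolerance rather than a price, the gate can stop the adaptation. Fix $\Delta_0\geq\delta$ and put $\gamma=\sqrt{8L\Delta_0}$. Take $\chi(y)=0$ for $\|y\|\leq\gamma$ and $\chi(y)=1$ for $\|y\|\geq2\gamma$.

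\begin{theorem}\label{thm:dead}
There exists $\zeta^*>0$, depending only on $\Delta_0$ and the parameters listed in Theorem~\ref{thm:es}, such that the following holds for all $\zeta\leq\zeta^*$. Let the cost satisfy Assumption~\ref{asmp:cost} and have no jumps, and let $w$ be any schedule with $\Delta_t(w(t))\leq\Delta_0$ on $[0,T]$. Then every maximal solution of $\mathcal{H}_{a,b,\omega}$ satisfies:
\begin{enumerate}[(a)]
\item \textsl{Number of updates:} $N_T(\hat u)\leq B^\star(N_T(w)+n)$.
\item \textsl{Accuracy:} $\|\nabla\phi_t(\hat u)\|\leq3\gamma$ for all $t\in[0,T]$ outside a set of measure at most $2cB^\star(N_T(w)+n)/\Delta_0$. \QEDB
\end{enumerate}
\end{theorem}

\begin{proof}
Put $N^\star=B^\star(N_T(w)+n)\geq1$. Where $\chi>0$, we have $\|\nabla\phi_t(\hat u)\|^2\geq\gamma^2-2\gamma\|e\|$, so \eqref{eq:gradgap} gives $\Delta_t(\hat u)\geq4\Delta_0-\gamma\|e\|/L$. The bracket in \eqref{eq:master} is then at least
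\[
\tfrac23\Delta_0-\Big(3R\sqrt n+\frac{\gamma}{2L}\Big)\|e\| .
\]
For small $\zeta$, Lemma~\ref{lem:filter} yields
\[
\frac{\Delta_0}{2}\int_0^T\!\chi\,\mathrm{d}t+cN_T(\hat u)\leq\frac c2N^\star+\frac c4\big(1+N_T(\hat u)\big).
\]
Hence $N_T(\hat u)\leq N^\star$ and $\int_0^T\chi\,\mathrm{d}t\leq3cN^\star/(2\Delta_0)$.

If $\|\nabla\phi_t(\hat u)\|>3\gamma$, then either $\chi=1$ or $\|e\|\geq\gamma$. When $C\zeta\leq\gamma/2$, the second case forces $e_1\geq\gamma/2$. This happens on a set of measure at most $4C\zeta N^\star/\gamma$, which is at most $cN^\star/(2\Delta_0)$ for small $\zeta$.
\end{proof}

Here $c$ is only a tuning parameter. Decreasing it shrinks the bound in (b) and does not change the bound in (a). For a constant cost, the controller makes at most $B^\star n$ updates over all time. Note that (b) bounds the gradient, and the corresponding bound on $\Delta_t(\hat u)$ is $36\kappa\Delta_0$.

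\section{Lower Bounds}
We consider two classes of controllers. A controller is \emph{informed} if $\hat u(t)$ depends on the entire functions $\phi_s$, $s\leq t$, and on a random seed independent of the cost. A controller is \emph{local} if it is deterministic and $\hat u(t)$ depends only on the restrictions of $\phi_s$ to the balls $\|u-\hat u(s)\|\leq h\sqrt n$, for $s<t$. Neither class limits memory or computation. If jumps take priority over flows and $a\max_\tau\|v(\tau)\|\leq h\sqrt n$, the controller $\mathcal{H}_{a,b,\omega}$ is local. Our second main result bounds both classes from below.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds whenever $A\geq1$, $M\geq\kappa^2$ and $\Gamma\geq4nLR^2$.
\begin{enumerate}[(a)]
\item \textsl{Informed controllers:} If $\min\{\kappa/A,n\}\geq C_0$, every $(A,B)$-competitive informed controller has
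\[
B\geq C_0^{-2}\min\{\kappa/A,\,n\}\ln M .
\]
\item \textsl{Local controllers:} If $\min\{\kappa,n\}\geq C_0$, every $(A,B)$-competitive local controller has
\[
B\geq C_0^{-2}\min\{\kappa,\,n\}\ln M .
\]
\QEDB
\end{enumerate}
\end{theorem}

Combining this with Theorem~\ref{thm:es} for $\sigma=1/2$ gives the following.

\begin{corollary}
Let $2C_0\leq\kappa\leq n$, $M\geq\kappa^2$ and $\Gamma\geq4nLR^2$. The best $B$ for which a $(2,B)$-competitive controller exists is $\Theta(\kappa\ln M)$, both for informed and for local controllers. The optimal competitive ratio of local controllers is also $\Theta(\kappa\ln M)$. The implied constants are absolute, and $\mathcal{H}_{a,b,\omega}$ attains these orders. \QEDB
\end{corollary}

\subsection{Boxes That Cannot Be Followed with Few Updates}
We use Kashin's theorem \cite{kashin1977}: there is an absolute constant $c_K\in(0,1]$ such that, for every $d\geq1$, the space $\mathbb{R}^{2d}$ has a $d$-dimensional subspace on which $\|x\|_1\geq c_K\sqrt{2d}\,\|x\|$. Set $\alpha=c_K^2/40$ and $C_0=324/\alpha^2$.

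\begin{lemma}\label{lem:kashin}
For $1\leq d\leq n/2$, there is a $d$-dimensional subspace $S\subset\mathbb{R}^n$, with orthogonal projection $\Pi$, such that:
\begin{enumerate}[(i)]
\item $\|x\|_\infty\leq2\sqrt{d/n}\,\|x\|$ for all $x\in S$;
\item if $\rho>0$, the points $u,u'$ are within distance $\alpha\rho$ of $S$, and $\|\Pi(u-u')\|\geq\rho/4$, then $u$ and $u'$ differ in at least $\alpha n$ coordinates. \QEDB
\end{enumerate}
\end{lemma}

\begin{proof}
Take Kashin's subspace, repeat each coordinate $\lfloor n/(2d)\rfloor\geq n/(4d)$ times, and pad with zeros. This gives (i), and $\|x\|_1\geq c_1\sqrt n\,\|x\|$ on $S$ with $c_1=c_K/\sqrt2$.

Suppose that $u-u'$ is supported on a set $I$ with $|I|<\alpha n\leq c_1^2n/4$, and let $x=\Pi(u-u')$. The coordinates in $I$ contribute at most $\frac12c_1\sqrt n\,\|x\|$ to $\|x\|_1$. The restriction of $x$ to the other coordinates therefore has Euclidean norm at least $c_1\|x\|/2$. Hence
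\[
2\alpha\rho\geq\|u-u'-x\|\geq c_1\|x\|/2\geq c_1\rho/8,
\]
which contradicts $\alpha=c_1^2/20$.
\end{proof}

For part (a) of Theorem~\ref{thm:lower}, let $d=\lfloor\min\{\kappa/A,n\}/C_0\rfloor$. For part (b), let $d=\lfloor\min\{\kappa,n\}/C_0\rfloor$. Fix an orthonormal basis $s_1,\dots,s_d$ of $S$ and define
\[
\mathcal{B}_0=\Big\{\sum_jt_js_j:\ |t_j|\leq\rho_0\Big\},\qquad\rho_0=\frac{R\sqrt n}{2d}.
\]
By (i), $\mathcal{B}_0\subset U$. A \emph{cut} replaces one edge of the current box by one of its two outer thirds. Cuts use the directions $s_1,\dots,s_d$ cyclically. The \emph{scale} $\rho$ of a cut is the half-length of the edge before it is cut, so the scale is divided by three after every $d$ cuts.

Before a cut of scale $\rho$, all half-lengths are at most $\rho$. Moreover, for any point $u$, at least one of the two possible cuts in direction $s_j$ gives
\begin{equation}\label{eq:away}
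|\langle s_j,u-x\rangle|\geq\rho/3\quad\text{for all $x$ in the new box}.
\end{equation}
We call it a cut \emph{away from} $u$.

Let $J$ be the number of cuts whose scale is at least $\rho_{\min}=50h\sqrt n/\alpha$. Since $d\leq\sqrt M/C_0$,
\[
\frac{\rho_0}{\rho_{\min}}=\frac{\alpha(M-1)}{200d}\geq\sqrt M .
\]
Thus $J\geq\frac d3\ln M\geq2$. Because $C_0\geq72/\alpha$, it suffices in both parts to prove
\begin{equation}\label{eq:goal}
B\geq\alpha J/12 .
\end{equation}

Both constructions consist of \emph{epochs}, each of which starts again from $\mathcal{B}_0$. Throughout an epoch, the schedule $w$ rests at the center of the last box of that epoch. It therefore makes at most $n$ updates per epoch.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
An epoch consists of $J$ cuts, each chosen by an independent fair coin. A cut of scale $\rho$ that produces a box $\mathcal{B}$ with center $o$ is followed by a period of length $T_\rho=18cn/(\alpha L\rho^2)$, during which the cost is
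\[
\phi(u)=\frac\mu2\|u-o\|^2+\frac{L-\mu}{2}\dist(u,\mathcal{B})^2 .
\]
These costs satisfy Assumption~\ref{asmp:cost}. Their minimum is zero, $\phi(u)\geq\frac L2\dist(u,\mathcal{B})^2$, and $\phi(w)\leq\mu d\rho^2/2$.

Say that the controller \emph{meets} a period if $\dist(\hat u,\mathcal{B})\leq\alpha\rho/3$ at some time in it. In a period that it does not meet, its loss is at least $\frac L2(\alpha\rho/3)^2T_\rho=\alpha cn$.

Group the periods of an epoch into $\lfloor J/2\rfloor\geq J/3$ consecutive pairs. Consider one pair, with scales $\rho$ and $\rho'\geq\rho/3$. Suppose that its first period is met, and let $u$ be the first point at which this happens. With conditional probability at least $1/2$, the second cut is away from $u$. If the second period is then met at a point $u'$, both points are within $\alpha\rho'$ of $S$, and \eqref{eq:away} gives $\|\Pi(u-u')\|\geq\rho'/4$. By Lemma~\ref{lem:kashin}, the controller has made at least $\alpha n$ updates within the pair.

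Each pair thus contributes at least $\alpha cn/2$ in expectation to the left side of \eqref{eq:comp}, and each epoch contributes at least $\alpha cnJ/6$. On the right side, one period contributes at most
\[
\frac{A\mu d\rho^2}{2}T_\rho+\delta T_\rho+\frac c2
\leq\Big(\frac{9}{\alpha C_0}+\frac{54\alpha}{2500}+\frac{1}{2C_0}\Big)cn ,
\]
apart from the updates of $w$. This is at most $\alpha cn/12$.

Average \eqref{eq:comp} over the coins, divide by the number of epochs, and let that number tend to infinity. We obtain $\alpha cnJ/6\leq\alpha cnJ/12+Bcn$, which is \eqref{eq:goal}. \hfill$\blacksquare$

\begin{rem}
For large enough $\Gamma$, part (a) also holds if \eqref{eq:comp} is required only for costs without jumps. Indeed, an informed controller can replace each switch above by a linear interpolation over a short fixed interval after the switch. The interpolated costs have their minimizers in $\mathcal{B}_0$, since projection onto $\mathcal{B}_0$ increases neither of the two costs. If the interval is short enough, the resulting change in \eqref{eq:comp} is covered by the allowance $c/2$ per switch. \QEDB
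\end{rem}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
An epoch now ends as soon as the controller has made at least $N_0=\alpha n(J-1)$ updates in it. At the start of the epoch, and whenever $\hat u$ changes before its end, we apply the following rule. Let $\mathcal{B}$ be the current box and $\rho$ the scale of the next cut. If $\dist(\hat u,\mathcal{B})\leq\alpha\rho$, we cut away from $\hat u$. Otherwise we keep the box. In both cases, the distance $r$ from $\hat u$ to the resulting box is at least $\alpha\rho$.

Suppose that two consecutive cuts occur at $u$ and $u'$, and that the first has scale $\rho$. Both points are within $\alpha\rho$ of $S$, and \eqref{eq:away} gives $\|\Pi(u-u')\|\geq\rho/3-\alpha\rho\geq\rho/4$. By Lemma~\ref{lem:kashin}, at least $\alpha n$ updates separate the two cuts. An epoch therefore contains at most $J-1$ cuts. It follows that $\rho\geq\rho_{\min}$ and $r\geq50h\sqrt n$ at all times.

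We next define the cost that is held until $\hat u$ changes again. Let $\nu$ be the unit vector pointing to $\hat u$ from its projection onto the box, and put $\lambda=3\sqrt d/\alpha$. The box has diameter at most $2\rho\sqrt d$, so every point $w$ in it satisfies
\[
\langle\nu,\hat u-w\rangle\geq r,\qquad\|\hat u-w\|\leq\lambda r .
\]
Set
\begin{align*}
g&=4\mu\lambda^2r\,\nu,& \xi&=\mu(\hat u-w)-g,\\
l_0&=\mu\lambda^2r^2,& l_1&=\langle\xi,w-\hat u\rangle .
\end{align*}
Then $\|\xi\|\leq5\mu\lambda^2r$ and $l_1\geq3l_0$. Define
\[
\phi(u)=\langle g,u-\hat u\rangle+\frac\mu2\|u-\hat u\|^2+\frac{\big(\langle\xi,u-\hat u\rangle-l_0\big)_+^2}{2(l_1-l_0)} .
\]
This function is $\mu$-strongly convex and $\nabla\phi(w)=0$. Its gradient has Lipschitz constant at most
\[
\mu+\frac{\|\xi\|^2}{2l_0}\leq\mu\big(1+\tfrac{25}{2}\lambda^2\big)\leq\mu C_0d\leq L .
\]
Since $\phi(\hat u)=0$, we also have $|\phi|\leq4nLR^2$ on $U$.

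The last term of $\phi$ vanishes on the ball of radius $r/5\geq h\sqrt n$ around $\hat u$, and the other two terms do not involve $w$. The observations of a local controller are therefore the same for every $w$ in the current box. We may thus run the whole epoch first and choose $w$ afterwards, as the center of its last box.

For the resulting cost, $\Delta_t(w)=0$ and $\Delta_t(\hat u)\geq\mu r^2/2\geq2\delta$ at all times. The cost jumps only when $\hat u$ changes, so $Z_T\leq N_T(\hat u)$. If some epoch never ends, then $N_T(w)$ and $Z_T$ stay bounded, and \eqref{eq:comp} fails for large $T$. Otherwise, let $T$ be the end of the $j$th epoch, and freeze the cost from then on. Inequality \eqref{eq:comp} gives
\[
\tfrac c2\,jN_0\leq\tfrac c2N_T(\hat u)\leq Bcjn+K .
\]
Letting $j\to\infty$ yields $B\geq\alpha(J-1)/2$, which implies \eqref{eq:goal}. \hfill$\blacksquare$

\section{Conclusion}
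For static plants with time-varying, smooth, strongly convex costs, we showed that event-triggered ES can compete with every update schedule chosen in hindsight, up to a prescribed tolerance and with factors that do not depend on the number of actuators. When $\kappa$ is large, $n\geq\kappa$ and $M\geq\kappa^2$, the factor $\kappa\ln M$ on the updates is optimal. For a loss factor of two, exact knowledge of the current cost would improve it only by a constant. Our bounds do not match when $\kappa$ is much larger than $n$. The controller also stores $M$ weights per actuator and, as in \cite{source}, its dither and measurements run continuously. Closing the gap for small $n$, reducing the number of states, and treating dynamic plants remain open.

\begin{thebibliography}{99}
\bibitem{krstic2000} M.~Krsti\'c and H.-H.~Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, pp.~595--601, 2000.
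\bibitem{durr2013} H.-B.~D\"urr, M.~S.~Stankovi\'c, C.~Ebenbauer, and K.~H.~Johansson, ``Lie bracket approximation of extremum seeking systems,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{heemels2012} W.~P.~M.~H.~Heemels, K.~H.~Johansson, and P.~Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. IEEE CDC}, 2012.
\bibitem{mazo2011} M.~Mazo and P.~Tabuada, ``Decentralized event-triggered control over wireless sensor/actuator networks,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{rodrigues2025} V.~H.~P.~Rodrigues, T.~R.~Oliveira, L.~Hsu, M.~Diagne, and M.~Krsti\'c, ``Event-triggered and periodic event-triggered extremum seeking control,'' \emph{Automatica}, 2025. See also arXiv:2312.08512.
\bibitem{newton2026} V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c, and P.~Tabuada, ``Event-triggered Newton extremum seeking for multivariable optimization,'' arXiv:2601.14416, 2026.
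\bibitem{discrete2026} V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c, and F.~Allg\"ower, ``Discrete-time event-triggered extremum seeking,'' arXiv:2604.01450, 2026.
\bibitem{codesign2026} R.~Luo, P.~H.~S.~Coutinho, V.~H.~P.~Rodrigues, T.~R.~Oliveira, and M.~Krsti\'c, ``Towards co-designed event-triggered extremum seeking,'' arXiv:2608.10246, 2026.
\bibitem{smallgain2026} V.~H.~P.~Rodrigues, T.~R.~Oliveira, M.~Krsti\'c, and Z.-P.~Jiang, ``Small-gain analysis of robust event-triggered extremum seeking for scalar maps,'' arXiv:2611.25161, 2026.
\bibitem{source} M.~Abdelgalil and J.~I.~Poveda, ``On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach,'' arXiv:2512.09113, 2025.
\bibitem{oliveira2026} T.~R.~Oliveira, ``Extremum seeking control: Three revolutions and the road ahead,'' arXiv:2609.00484, 2026.
\bibitem{astrom2002} K.~J.~\AA str\"om and B.~Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE CDC}, 2002.
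\bibitem{yi2009} K.~Yi and Q.~Zhang, ``Multi-dimensional online tracking,'' in \emph{Proc. ACM-SIAM SODA}, 2009.
\bibitem{sherman2021} U.~Sherman and T.~Koren, ``Lazy OCO: Online convex optimization on a switching budget,'' arXiv:2102.03803, 2021.
\bibitem{mhaisen2026} N.~Mhaisen and G.~Iosifidis, ``Dynamic regret in online convex optimization with indicator switching costs,'' arXiv:2609.30556, 2026.
\bibitem{argue2020} C.~J.~Argue, A.~Gupta, and G.~Guruganesh, ``Dimension-free bounds for chasing convex functions,'' in \emph{Proc. COLT}, 2020.
\bibitem{senapati2023} S.~Senapati and R.~Vaze, ``Online convex optimization with switching cost and delayed gradients,'' arXiv:2310.11880, 2023.
\bibitem{herbster1998} M.~Herbster and M.~K.~Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, 1998.
\bibitem{hazan2007} E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, 2007.
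\bibitem{baby2022} D.~Baby and Y.-X.~Wang, ``Optimal dynamic regret in proper online learning with strongly convex losses and beyond,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{kashin1977} B.~S.~Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Math. USSR-Izvestiya}, vol.~11, pp.~317--333, 1977.
\bibitem{nemirovski1983} A.~S.~Nemirovski and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{guille2022} C.~Guille-Escuret, B.~Goujaud, A.~Ibrahim, and I.~Mitliagkas, ``Gradient descent is optimal under lower restricted secant inequality and upper error bound,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{goebel2012} R.~Goebel, R.~G.~Sanfelice, and A.~R.~Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\end{thebibliography}

\end{document}
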